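# A short proof of the limit theorem for sliced inverse regression on a data stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the SIRds estimator of Chavent *et al.* (2014), which combines the SIR (Sliced Inverse Regression) directions computed on successive blocks of a data stream. Their main theorem gives its root-$n$ consistency and, for blocks of equal size, its asymptotic normality. The setting is a single index model with a fixed number of independent blocks, fixed slices, finite fourth moments, the linearity condition and a non-null SIR matrix in each block. We prove this theorem by applying one elementary lemma twice, first within a block and then across the blocks. No asymptotic result on SIR and no eigenvector perturbation theorem is quoted. The limiting covariance matrix, originally written with Kronecker products, a Jacobian matrix and a generalized inverse, is shown to be a weighted sum of explicit block covariance matrices. The argument carries over to models with $K$ indices when each SIR matrix has rank $K$.

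**Keywords:** Sliced Inverse Regression (SIR), Effective Dimension Reduction (EDR), data stream, asymptotic normality

## 1 Introduction

In a single index model, a real response $Y$ is linked to a regressor $X\in\mathbb R^p$ by

$$Y=f(X'\beta,\varepsilon),\tag{1}$$

where $f$ and $\beta\neq0$ are unknown and the error $\varepsilon$ is independent of $X$. Throughout, $X$ has mean $\mu$ and invertible covariance matrix $\Sigma$, and $\mathbb E\|X\|^4<\infty$. The object to be estimated is the line spanned by $\beta$, called the EDR (Effective Dimension Reduction) subspace. The SIR method of Duan and Li (1991) and Li (1991) estimates it from the means of $X$ over slices of the range of $Y$.

When the data come in blocks, one may run SIR on each block and then merge the directions. Chavent *et al.* (2011) did so for a stratified population, and Liquet and Saracco (2016) for massive data sets. For data streams, Chavent *et al.* (2014) introduced the SIRds estimator, in which each block is weighted by its agreement with the latest one. Their Theorem 2 gives the rate of convergence and the limiting distribution of this estimator. Its proof starts from the asymptotic theory of SIR (Li, 1991; Saracco, 1997), applies the Delta-method to a matrix-valued function of all the block directions, and ends with a limit theorem for eigenvectors.

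The purpose of this note is to replace these three ingredients by a single observation. Both SIR and the merging step compute the leading eigenvector of a matrix whose limit has the EDR line as its range. In that situation the estimation error can be read directly from the eigenvector equation, once this equation is projected orthogonally to $\beta$.

The tools have earlier sources. Projecting an eigenvector equation onto an orthogonal complement is the starting point of the bounds of Davis and Kahan (1970). The link between SIR and least squares was developed by Chen and Li (1998), and the residuals of slice indicators used below appear in the asymptotic analysis of Cook and Ni (2005). For a single block, asymptotic normality goes back to Duan and Li (1991), and the influence function was studied by Prendergast (2005). We rederive what is needed so that no part of the work is left to a citation. In principal component analysis, the averaging of local eigenvectors and of local projectors was studied by Garber *et al.* (2017) and Fan *et al.* (2019), by means of general perturbation expansions.

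Section 2 defines the estimator, states the theorem and compares the two proofs. Section 3 treats multiple indices, and Section 4 contains some concluding remarks. All proofs are in the Appendix.

## 2 The SIRds estimator and its limit theorem

We write
$$b=\beta/\|\beta\|,\qquad N=I_p-bb',$$
so that $N$ is the orthogonal projector onto $b^\perp$. The *principal eigenvector* of a matrix with real eigenvalues is a unit eigenvector $a$ for the largest eigenvalue, oriented so that $b'a\geq0$. Some sign convention is needed for any statement on the convergence of eigenvectors. It does not affect the estimated subspaces.

### 2.1 SIR within one block

The linearity condition is

(LC) $\ \mathbb E(X'\theta\mid X'\beta)$ is an affine function of $X'\beta$ for every $\theta\in\mathbb R^p$.

In block $t$, the range of $Y$ is cut into slices $s_1,\dots,s_{H_t}$. With $p_h=P(Y\in s_h)$ and $m_h=\mathbb E(X\mid Y\in s_h)$, put
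$$\Gamma=\sum_{h=1}^{H_t}p_h(m_h-\mu)(m_h-\mu)'.\tag{2}$$
Such quantities may depend on the block, but we omit the index $t$ when a single block is considered. The population direction $b_t$ is the unit eigenvector of $\Sigma^{-1}\Gamma$ for its non-null eigenvalue. This definition, which is that of Chavent *et al.* (2014), presupposes $\Gamma\neq0$, and we assume this in every block.

From the $n_t$ observations of the block, compute the empirical counterparts $\overline X$, $\widehat\Sigma$, $\widehat p_h$, $\widehat m_h$ and $\widehat\Gamma$, with divisor $n_t$ in $\widehat\Sigma$. The SIR estimator $\widehat b_t$ is the principal eigenvector of $\widehat\Sigma^{-1}\widehat\Gamma$. This matrix is similar to a symmetric matrix, so it is diagonalizable with real eigenvalues. We work on the event that $\widehat\Sigma$ is invertible and no slice is empty, whose probability tends to one.

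### 2.2 Merging the blocks

Let $w_1,\dots,w_T$ be positive non-random weights with sum one. They may depend on the block sizes. The SIRds estimator $\widehat v_T$ is the principal eigenvector of
$$\widehat M_T=\sum_{t=1}^Tw_t\,(\widehat b_t'\widehat b_T)^2\,\widehat b_t\widehat b_t'.\tag{3}$$
Replacing each $\widehat b_t$ by $b_t$ defines the population versions $M_T$ and $v_T$.

### 2.3 Asymptotic results

The number $T$ of blocks is fixed, and $n=\sum_tn_t$. We work in the framework of Chavent *et al.* (2014):

- (A1) The blocks are independent, and each is an i.i.d. sample from model (1).
- (A2) In each block the slices are fixed and all the $p_h$ are positive.
- (A3) $\underline n:=\min_tn_t\to\infty$.

Their version of (A3) asks that every slice count tend to infinity, which implies the one above. For block $t$, define
$$Z=b'(X-\mu),\qquad\sigma^2=b'\Sigma b,\qquad z_h=\mathbb E(Z\mid Y\in s_h),$$
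$$G=\sum_hz_h\mathbf 1\{Y\in s_h\},\qquad\lambda=\sum_hp_hz_h^2/\sigma^2,$$
and
$$\psi_t=(G/\lambda-Z)\,N\Sigma^{-1}(X-\mu),\qquad V_t=\mathbb E(\psi_t\psi_t').\tag{4}$$
The proof shows that $\lambda>0$ and $\mathbb E\psi_t=0$. Let $\overline\psi_t$ be the average of $\psi_t$ over block $t$, and let $\rho=\sum_tw_tn_t^{-1/2}$.

**Theorem 1** *Assume model (1), (LC), (A1)-(A3) and $\Gamma\neq0$ in each block. Then $v_T=b$ and*
$$\widehat v_T=v_T+\sum_{t=1}^Tw_t\overline\psi_t+o_p(\rho).\tag{5}$$
*In particular:*

*(i)* $\widehat v_T=v_T+O_p(\underline n^{-1/2})$.

*(ii) If all the blocks have size $\overline n$ and the weights are fixed, then*
$$\sqrt{\overline n}\,(\widehat v_T-v_T)\longrightarrow_d\mathcal N(0,\Gamma_W),\qquad\Gamma_W=\sum_{t=1}^Tw_t^2V_t.\tag{6}$$

The proof is given in the Appendix. Parts (i) and (ii) are Theorem 2 of Chavent *et al.* (2014), where the covariance matrix is written in another form. Let $J$ be the Jacobian matrix at $(b_1,\dots,b_T)$ of
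$$\phi(a_1,\dots,a_T)=\operatorname{vec}\Big(\sum_tw_t(a_t'a_T)^2a_ta_t'\Big).$$
Let $\Gamma_U$ be the block diagonal matrix formed by the limiting covariance matrices of the vectors $\sqrt{\overline n}(\widehat b_t-b_t)$. Their equations (17)-(19) define the limiting covariance matrix as
$$DJ\,\Gamma_U\,J'D',\qquad D=v_T'\otimes\big(M_T-\lambda_{\max}(M_T)I_p\big)^+,\tag{7}$$
where $^+$ is the Moore-Penrose inverse. The next statement serves only to match the two forms.

**Proposition 1** *Under the assumptions of Theorem 1(ii), the matrix (7) equals $\sum_tw_t^2V_t$.*

Expansion (5) also compares SIRds with the estimator $\widehat b_{\rm pool}$ obtained by running SIR on all $n$ observations. No condition on the relative sizes of the blocks is needed.

**Corollary 1** *In addition to the assumptions of Theorem 1, suppose that the blocks share the same distribution and the same slices, and that $w_t=n_t/n$. Then $\sqrt n(\widehat v_T-\widehat b_{\rm pool})\to0$ in probability, and $\sqrt n(\widehat v_T-b)\longrightarrow_d\mathcal N(0,V_1)$.*

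### 2.4 Comparison with the original proof

The original proof quotes the consistency and asymptotic normality of each $\widehat b_t$. It then computes the $p^2\times pT$ matrix $J$, obtains the limiting distribution of all the entries of $\widehat M_T$, and quotes Lemma 1 of Saracco (1997) to pass to the eigenvector.

Here only $N\widehat M_T$ is needed. Each of its terms contains the small factor $N\widehat b_t$, so the other factors, including the adaptive weights $(\widehat b_t'\widehat b_T)^2$, can be replaced by their limits. Nothing has to be differentiated. Lemma 1 and Step 3 of the Appendix thus replace both the Delta-method computation and the quoted eigenvector lemma. Steps 1 and 2 use the same device to prove the single-block result that the original proof takes as given. The only limit theorems used are the law of large numbers, the central limit theorem and Slutsky's lemma.

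## 3 The case of several indices

### 3.1 Model and estimator

Let $B$ be a $p\times K$ matrix with orthonormal columns, and suppose that
$$Y=g(B'X,\varepsilon),\tag{8}$$
with $X$ and $\varepsilon$ as before. The linearity condition becomes

(LC') $\ \mathbb E(X\mid B'X)$ is an affine function of $B'X$.

Let $\widehat{\mathbb B}_t$ be an orthonormal basis of the span of the $K$ leading eigenvectors of $\widehat\Sigma^{-1}\widehat\Gamma$ in block $t$, and put $\widehat P_t=\widehat{\mathbb B}_t\widehat{\mathbb B}_t'$. The SIRds estimator $\widehat{\mathbb V}_T$ is the matrix of the $K$ leading orthonormal eigenvectors of
$$\widehat{\mathbb M}_T=\frac1K\sum_{t=1}^Tw_t\,\frac{\operatorname{Trace}(\widehat P_t\widehat P_T)}K\,\widehat P_t.$$

### 3.2 Asymptotics

In this section $N=I_p-BB'$, $Z=B'(X-\mu)$ and $S=B'\Sigma B$. The vectors $z_h$ and $G$ are defined from $Z$ as before. Put
$$L=S^{-1}\mathbb E(GG'),\qquad\Psi_t=N\Sigma^{-1}(X-\mu)(G'L^{-1}-Z'),$$
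and let $\overline\Psi_t$ be the average of $\Psi_t$ over block $t$.

**Theorem 2** *Assume (LC') and (A1)-(A3) for model (8), and suppose that $\Gamma$ has rank $K$ in each block. Then there are random orthogonal $K\times K$ matrices $\widehat O$ such that*
$$\widehat{\mathbb V}_T\widehat O'=B+\sum_{t=1}^Tw_t\overline\Psi_t+o_p(\rho).\tag{9}$$
*In particular, $\widehat{\mathbb V}_T=B\widehat O+O_p(\underline n^{-1/2})$ and $\widehat{\mathbb V}_T\widehat{\mathbb V}_T'=BB'+O_p(\underline n^{-1/2})$.*

The proof is in the Appendix. Theorem 4 of Chavent *et al.* (2014) gives this rate for each column, assuming that the population version of $\widehat{\mathbb M}_T$ has $K$ distinct positive eigenvalues. Under the model that matrix is $BB'/K$, so their assumption can hold only for $K=1$. For $K\geq2$ every orthonormal basis of the EDR subspace consists of eigenvectors, which is why (9) involves $\widehat O$.

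## 4 Concluding remarks

Under the assumptions of Theorem 1, SIRds agrees to first order with the weighted mean of the consistently oriented block directions. The proof uses the adaptive weights only through their convergence to one. It therefore applies unchanged when they are removed, as in Chavent *et al.* (2011) and Liquet and Saracco (2016), and shows that adaptivity has no first-order cost when the direction is common to all blocks. As in the original theorem, the dimension, the slices and the number of blocks are kept fixed.

## Appendix: Proofs

Unless otherwise stated, limits of random quantities are in probability.

**Lemma 1** *Let $\widehat A$ be a sequence of random $p\times p$ matrices with real eigenvalues, and let $\widehat a$ be the principal eigenvector of $\widehat A$. Suppose that $\widehat A$ tends to a non-random matrix $A$ with $\ell:=b'Ab>0$, and that $N\widehat A=O_p(r)$ for a positive sequence $r\to0$. Then*
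$$\widehat a=b+\ell^{-1}N\widehat Ab+o_p(r).$$

PROOF. In the limit $NA=0$, that is $A=bb'A$, and so $\operatorname{Trace}(A)=\ell$. The largest eigenvalue $\widehat\ell$ of $\widehat A$ therefore satisfies $\widehat\ell\geq\operatorname{Trace}(\widehat A)/p\to\ell/p>0$. Multiplying the eigenvector equation by $N$ gives
$$N\widehat a=\widehat\ell^{\,-1}N\widehat A\,\widehat a=O_p(r).\tag{10}$$
Write $\widehat a=cb+N\widehat a$ with $c=b'\widehat a\in[0,1]$. Since $0\leq1-c\leq1-c^2=\|N\widehat a\|^2$, we have $\widehat a=b+N\widehat a+O_p(r^2)$. Hence $\widehat a\to b$ and $\widehat\ell=\widehat a'\widehat A\widehat a\to\ell$. As $N\widehat A=O_p(r)$, equation (10) now gives $N\widehat a=\ell^{-1}N\widehat Ab+o_p(r)$. □

PROOF OF THEOREM 1. The first two steps concern a single block $t$.

*Step 1: Population quantities.* This step is the classical argument of Duan and Li (1991). By (LC), $\mathbb E(X-\mu\mid Z)$ is affine in $Z$. Its mean is $0$ and its covariance with $Z$ is $\Sigma b$, so it equals $Z\,\Sigma b/\sigma^2$. Conditioning also on $\varepsilon$ changes nothing, by independence, and $Y$ is a function of $(Z,\varepsilon)$. Averaging over the event $\{Y\in s_h\}$ and using (2), we get
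$$m_h-\mu=z_h\,\Sigma b/\sigma^2,\qquad\Sigma^{-1}\Gamma=\lambda\,bb'\Sigma/\sigma^2.\tag{11}$$
Since $\Gamma\neq0$, we have $\lambda>0$. The matrix $\Sigma^{-1}\Gamma$ has rank one and maps $b$ to $\lambda b$. Thus $b_t=b$ for every $t$, $M_T=bb'$ and $v_T=b$.

*Step 2: Expansion of $\widehat b_t$.* Consider the residuals
$$e_h=\mathbf 1\{Y\in s_h\}-p_h-p_hz_hZ/\sigma^2.$$
They are centered, and they are uncorrelated with $X$ by (11). Since $\sum_hp_hz_h=0$, they satisfy $\sum_hz_he_h=G-\lambda Z$. The vectors $(X-\mu)e_h$, and hence $\psi_t$, are therefore centered. They are square integrable because $\mathbb E\|X\|^4<\infty$.

Write $e_{h,i}$ for the value of $e_h$ at observation $i$, and $\overline e_h$ for its average. Then
$$\widehat c_h:=\frac1{n_t}\sum_i(X_i-\overline X)e_{h,i}=\frac1{n_t}\sum_i(X_i-\mu)e_{h,i}-(\overline X-\mu)\overline e_h,\tag{12}$$
and the two terms on the right are $O_p(n_t^{-1/2})$ and $O_p(n_t^{-1})$ respectively. On the other hand, the definition of $e_h$ gives
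$$\widehat c_h=\widehat p_h(\widehat m_h-\overline X)-(p_hz_h/\sigma^2)\,\widehat\Sigma b.$$
The last term vanishes on multiplication by $N\widehat\Sigma^{-1}$. For $\widehat A=\widehat\Sigma^{-1}\widehat\Gamma$ we thus have the exact identity
$$N\widehat A=N\widehat\Sigma^{-1}\sum_h\widehat c_h(\widehat m_h-\overline X)'.\tag{13}$$
By the law of large numbers, $\widehat\Sigma\to\Sigma$, $\widehat m_h-\overline X\to m_h-\mu$ and $\widehat A\to\Sigma^{-1}\Gamma$. Since $(m_h-\mu)'b=z_h$, equations (12) and (13) show that $N\widehat A=O_p(n_t^{-1/2})$ and
$$N\widehat Ab=N\Sigma^{-1}\sum_hz_h\widehat c_h+o_p(n_t^{-1/2})=\lambda\overline\psi_t+o_p(n_t^{-1/2}).$$
Lemma 1, with $\ell=\lambda$, yields
$$\widehat b_t=b+\overline\psi_t+o_p(n_t^{-1/2}).\tag{14}$$

*Step 3: Expansion of $\widehat v_T$.* We have $N\overline\psi_t=\overline\psi_t=O_p(n_t^{-1/2})$. By (14), every $\widehat b_t$ tends to $b$, so $\widehat M_T\to bb'$. Moreover,
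$$N\widehat M_T=\sum_tw_t(\widehat b_t'\widehat b_T)^2(N\widehat b_t)\widehat b_t'=\Big(\sum_tw_t\overline\psi_t\Big)b'+o_p(\rho)=O_p(\rho).$$
Lemma 1, with $\ell=1$ and $r=\rho$, gives (5). Part (i) follows from $\rho\leq\underline n^{-1/2}$. In part (ii), $\rho=\overline n^{-1/2}$, and the vectors $\sqrt{\overline n}\,\overline\psi_t$ are independent with limiting distributions $\mathcal N(0,V_t)$. This proves (6). □

PROOF OF PROPOSITION 1. By (14), the diagonal blocks of $\Gamma_U$ are $V_1,\dots,V_T$. Since $M_T=bb'$, we have $D=-b'\otimes N$, that is $D\operatorname{vec}(C)=-NCb$ for every $p\times p$ matrix $C$. For $a_t=b+x_t$ with $x_t\to0$, it follows that
$$D\phi(a_1,\dots,a_T)=-\sum_tw_t(a_t'a_T)^2(a_t'b)Nx_t=-\sum_tw_tNx_t+O\big(\max_t\|x_t\|^2\big).$$
Hence $DJ=-[w_1N|\cdots|w_TN]$, and (7) equals $\sum_tw_t^2NV_tN=\sum_tw_t^2V_t$. □

PROOF OF COROLLARY 1. Here $\rho=\sum_t\sqrt{n_t}/n\leq\sqrt{T/n}$, and $\sum_tw_t\overline\psi_t$ is the average of $\psi_1$ over all $n$ observations. Thus (5) coincides, up to $o_p(n^{-1/2})$, with expansion (14) for the pooled sample. The central limit theorem gives the limiting distribution. □

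PROOF OF THEOREM 2. Call a $p\times K$ matrix $U$ with orthonormal columns *aligned* if $B'U$ is symmetric positive semidefinite. Any $U$ with orthonormal columns can be aligned without changing its span: if $B'U=CO$ is a polar decomposition, with $O$ orthogonal, then $UO'$ is aligned.

*Step 1: Lemma 1 in rank $K$.* Let $\widehat A$ be diagonalizable with real eigenvalues. Suppose that $\widehat A\to A$, that $\Lambda=B'AB$ has positive eigenvalues, and that $N\widehat A=O_p(r)$ with $r\to0$. Let $\widehat U$ be an aligned basis of the span of the $K$ leading eigenvectors of $\widehat A$. We claim that
$$\widehat U=B+N\widehat AB\Lambda^{-1}+o_p(r).\tag{15}$$
We have $\widehat A\widehat U=\widehat U\widehat\Lambda$ with $\widehat\Lambda=\widehat U'\widehat A\widehat U=O_p(1)$. Since $A=BB'A$, the non-null eigenvalues of $A$ are those of $\Lambda$. The determinant of $\widehat\Lambda$ is the product of the $K$ largest eigenvalues of $\widehat A$, so it tends to $\det\Lambda>0$ by continuity of eigenvalues. Hence $\widehat\Lambda^{-1}=O_p(1)$, and
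$$N\widehat U=N\widehat A\,\widehat U\widehat\Lambda^{-1}=O_p(r).$$
The positive semidefinite matrix $C=B'\widehat U$ satisfies $I_K-C^2=(N\widehat U)'(N\widehat U)$. Its eigenvalues thus lie in $[0,1]$, and $\|I_K-C\|\leq\|N\widehat U\|^2$ in operator norm. Therefore $\widehat U=B+N\widehat U+O_p(r^2)$. In particular $\widehat U\to B$ and $\widehat\Lambda\to\Lambda$, and substituting these limits in the last display gives (15).

*Step 2: One block.* The argument for (11) gives $m_h-\mu=\Sigma BS^{-1}z_h$, whence $B'\Sigma^{-1}\Gamma B=L$. As $\Gamma$ has rank $K$, the $z_h$ span $\mathbb R^K$. So $\mathbb E(GG')$ is positive definite and $L$ has positive eigenvalues. The residuals
$$e_h=\mathbf 1\{Y\in s_h\}-p_h-p_hZ'S^{-1}z_h$$
are centered and uncorrelated with $X$, and $\sum_he_hz_h'=G'-Z'L$. Hence $\Psi_t$ is centered and square integrable. Now $\widehat c_h=\widehat p_h(\widehat m_h-\overline X)-p_h\widehat\Sigma BS^{-1}z_h$, so (12) and (13) remain valid for $\widehat A=\widehat\Sigma^{-1}\widehat\Gamma$. They give $N\widehat A=O_p(n_t^{-1/2})$ and $N\widehat AB=\overline\Psi_tL+o_p(n_t^{-1/2})$. We may take $\widehat{\mathbb B}_t$ aligned, since this leaves $\widehat P_t$ unchanged. Then (15) gives
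$$\widehat{\mathbb B}_t=B+\overline\Psi_t+o_p(n_t^{-1/2}).$$

*Step 3: All the blocks.* It follows that $K\widehat{\mathbb M}_T\to BB'$ and
$$N(K\widehat{\mathbb M}_T)=\Big(\sum_tw_t\overline\Psi_t\Big)B'+o_p(\rho)=O_p(\rho).$$
Choose $\widehat O$ so that $\widehat{\mathbb V}_T\widehat O'$ is aligned. Applying (15) to $K\widehat{\mathbb M}_T$, with $\Lambda=I_K$, gives (9). The two rates follow from $\rho\leq\underline n^{-1/2}$. □

## References

Chavent, M., Girard, S., Kuentz-Simonet, V., Liquet, B., Nguyen, T.M.N. and Saracco, J. (2014). A sliced inverse regression approach for data stream. *Computational Statistics*, 29, 1129-1152. Theorem and equation numbers refer to the authors' manuscript.

Chavent, M., Kuentz, V., Liquet, B. and Saracco, J. (2011). A sliced inverse regression approach for a stratified population. *Communications in Statistics - Theory and Methods*, 40.

Chen, C-H. and Li, K-C. (1998). Can SIR be as popular as multiple linear regression? *Statistica Sinica*, 8(2), 289-316.

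Cook, R.D. and Ni, L. (2005). Sufficient dimension reduction via inverse regression: a minimum discrepancy approach. *Journal of the American Statistical Association*, 100, 410-428.

Davis, C. and Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1), 1-46.

Duan, N. and Li, K-C. (1991). Slicing regression: a link-free regression method. *The Annals of Statistics*, 19, 505-530.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *The Annals of Statistics*, 47(6), 3009-3031. arXiv:1702.06488.

Garber, D., Shamir, O. and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. arXiv:1702.08169.

Li, K-C. (1991). Sliced inverse regression for dimension reduction (with discussion). *Journal of the American Statistical Association*, 86, 316-342.

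Liquet, B. and Saracco, J. (2016). BIG-SIR: a sliced inverse regression approach for massive data. *Statistics and Its Interface*, 9(4), 509-520.

Prendergast, L.A. (2005). Influence functions for sliced inverse regression. *Scandinavian Journal of Statistics*, 32(3), 385-404.

Saracco, J. (1997). An asymptotic theory for sliced inverse regression. *Communications in Statistics - Theory and Methods*, 26(9), 2141-2171.
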